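# The Limits of Step-Size Design for a Distributed Gradient Scheme

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how quickly the distributed gradient scheme of Nedić and Ozdaglar can bring the agents' estimates within $\varepsilon$ of the collective minimizer. The step size is common to all agents, but it may change at every iteration and may be chosen with full knowledge of the costs. The network is fixed, the local gradients are Lipschitz, and the collective cost is $\mu$-strongly convex and $L$-smooth. Let $e^{-a}$ be the consensus rate, and let $e^{-b}$ be the rate of centralized gradient descent with a step $\bar\alpha\le 2/(L+\mu)$. We consider a class of symmetric networks that contains lazy rings and tori and realizes every $a>0$. On these networks the worst-case iteration count is asymptotic to $\ln^2(1/\varepsilon)/(2ab)$ for steps in $[0,\bar\alpha]$, and to $\ln^2(1/\varepsilon)/(4ab)$ for steps in $[-\bar\alpha,\bar\alpha]$. Order $\ln^2(1/\varepsilon)$ remains necessary on them, even with convex local costs, for steps of either sign as large as $\varepsilon^{-1/8}/L$. If the local costs may be nonconvex, order $\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)$ is necessary with no restriction on the steps.**

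## I. INTRODUCTION

In the scheme of Nedić and Ozdaglar [1], each agent averages its neighbours' estimates and takes a step along its own gradient. Kvaternik and Pavel [2] asked how close these estimates, as opposed to their time averages, come to the collective minimizer. They assumed Lipschitz local gradients and a strongly convex collective cost, and treated the mean and the deviation of the estimates as two interconnected subsystems. They concluded that any accuracy $\varepsilon$ can be reached with a sufficiently small constant step. Small steps are slow, however, and the sharper analysis in [3] still gives an iteration count of order $\varepsilon^{-1}\ln(1/\varepsilon)$.

This conflict between speed and accuracy motivated methods with additional memory, such as EXTRA [4] and gradient tracking [5], [6]. Methods of this kind need only $O(\ln(1/\varepsilon))$ iterations, even with nonconvex local costs [7]. It is natural to ask whether better step sizes alone could do the same.

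The negative results known to us do not answer this question. They concern polynomially decaying steps [8], time-invariant algorithms [9], or linear convergence of the entire sequence of estimates [6]. They do not bound the time at which a general schedule first delivers an accurate estimate. That time can be short: separating gradient steps by longer and longer runs of pure averaging takes $O(\ln^2(1/\varepsilon))$ iterations [10], [11]. Moreover, step-size design has overturned similar expectations elsewhere. Long steps accelerate gradient descent [12], by an amount determined in [13], and negative steps make gradient descent-ascent converge [14].

We show that step-size design cannot give this scheme a worst-case count of $O(\ln(1/\varepsilon))$, and we determine the exact count for steps in the classical range. Taken separately, the deviation and mean subsystems settle in times $\ln(1/\varepsilon)/a$ and $\ln(1/\varepsilon)/b$. On the symmetric networks specified below, with steps of magnitude at most $\bar\alpha\le2/(L+\mu)$, the interconnection needs *one half of the product* of these times if the steps are nonnegative. It needs *one quarter of the product* if they may have either sign. On the same networks, long steps up to $\varepsilon^{-1/8}/L$ do not change the order in $\varepsilon$. When nonconvex local costs are admitted, unrestricted steps save at most a factor of order $\ln\ln(1/\varepsilon)$.

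Each hard instance is fixed before the steps are chosen. The lower bounds therefore apply to line searches, randomized rules and learned rules as well as to schedules. For signed steps, we construct costs on which the mean stalls unless the agents nearly agree. We then use a Lyapunov function to bound from below the time needed to restore agreement.

Section II gives the setting and assumptions, Section III contains the results and their proofs, and Section IV concludes.

### A. General Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1\in\mathbb R^m$ is the vector of ones. For a stacked vector $x=(x_1,\dots,x_m)$ we put $|x|^2=\frac1m\sum_i\|x_i\|^2$, and $m\times m$ matrices act on the agent index. We identify $\mathbb C^2$ with $\mathbb R^4$ and write $x^+$ for $x[k+1]$. Throughout, $\ell=\ln(1/\varepsilon)$, and asymptotic notation refers to $\varepsilon\to0$. The letter $C$ denotes constants that are independent of $\varepsilon$, the instance and the step sequence.

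## II. PROBLEM SETTING

The agents seek the minimizer $y^*$ of $J=\frac1m\sum_{i=1}^mJ_i$ on $\mathbb R^d$ by iterating
$$x_i[k+1]=\sum_{j=1}^m[P]_{i,j}\,x_j[k]-\alpha_k\nabla J_i(x_i[k]).\tag{1}$$
Fix $0<\mu<L$ and let $\kappa=L/\mu$. An *instance* consists of a dimension, costs and a starting point that satisfy the following.

**A2.1:** (a) Each $\nabla J_i$ is $3L$-Lipschitz. (b) $J$ is $\mu$-strongly convex and $\nabla J$ is $L$-Lipschitz. (c) The agents start at a common point within distance one of $y^*$, and $\|\nabla J_i(y^*)\|\le L$. ♢

Parts (a) and (b) are the assumptions of [2] with named constants, and (c) is a normalization. By rescaling the costs and the steps, we take $L=1$ from now on.

**A2.2:** $P$ is symmetric and doubly stochastic, and $\lambda=\|P-\frac1m\mathbf 1\mathbf 1^T\|$ lies in $(0,1)$. ♢

The next assumption is needed only for the lower bounds on signed steps.

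**A2.3:** There is $v\in\mathbb C^m$ with $Pv=\lambda v$, $|v_i|=1$ for all $i$, and $\sum_iv_i^2=0$. ♢

For every $\lambda$ and $m\ge3$, the matrix $P=\lambda I+\frac{1-\lambda}{m}\mathbf 1\mathbf 1^T$ satisfies A2.3, with the $m$th roots of unity as the entries of $v$. So do rings and tori with sides at least three, equal edge weights and $P\succeq0$, where $v$ is the slowest Fourier mode.

Let $e[k]=|x[k]-\mathbf 1y^*|$. For a set $S\subset\mathbb R$ of admissible steps, define
$$T(\varepsilon,S)=\sup_{\text{instances}}\ \inf_{\alpha_0,\alpha_1,\ldots\in S}\ \inf\{k: e[k]\le\varepsilon\}.\tag{2}$$
The steps in (2) may depend on the instance in any way. Once $e[k]\le\varepsilon$, zero steps maintain this accuracy. For $0<\bar\alpha<1/\mu$ we set
$$a=-\ln\lambda,\qquad b=-\ln(1-\mu\bar\alpha).$$
Our aim is to determine how (2) grows as $\varepsilon\to0$.

## III. MAIN RESULTS

As in [2], let $y=\frac1m\sum_ix_i$ be the mean and $z=x-\mathbf 1y$ the deviation. Let $G=(\nabla J_i(y^*))_{i=1}^m$, so that $\sum_iG_i=0$ and $|G|\le1$. By A2.1,
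$$\|y^+-y+\alpha\nabla J(y)\|\le3|\alpha|\,|z|,\qquad \|y^+-y\|\le3|\alpha|\,e,\tag{3}$$
$$|z^+-Pz+\alpha G|\le3|\alpha|\,e.\tag{4}$$

We begin with what can be achieved. The first schedule below is that of [10], [11], with tuned waiting times. The second halves each wait by cancelling the leading part of the deviation, as in deadbeat control.

**Theorem 3.1:** Suppose that A2.2 holds and $0<\bar\alpha\le2/(1+\mu)$. Then
$$T(\varepsilon,[0,\bar\alpha])\le\frac{\ell^2}{2ab}+O(\ell\ln\ell),\qquad T(\varepsilon,[-\bar\alpha,\bar\alpha])\le\frac{\ell^2}{4ab}+O(\ell\ln\ell).$$
Both bounds are attained by schedules that depend only on $P$, $\mu$ and $\bar\alpha$.

*Proof:* Let $\varrho=e^{-b}$. A gradient step of size $\bar\alpha$ on $J$ contracts the distance to $y^*$ by the factor $\varrho$ [15]. We proceed in cycles, and let $E_n$ and $Z_n$ be the values of $\|y-y^*\|$ and $|z|$ at the start of cycle $n$.

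Each cycle begins with one step $\bar\alpha$, followed by $t_n$ zero steps. Put $\sigma=\lambda^{t_n}$. By (3) and (4), at this point
$$\|y-y^*\|\le\varrho E_n+CZ_n,\qquad |z+\bar\alpha P^{t_n}G|\le C\sigma(E_n+Z_n).\tag{5}$$

*(a): Nonnegative steps.* Take $t_n=\lceil bn/a\rceil$ and end the cycle here. Then $Z_{n+1}\le C\varrho^n(1+E_n+Z_n)$.

*(b): Signed steps.* Take $t_n=t_*+\lceil bn/(2a)\rceil$, and append $m$ steps $\beta_1,\dots,\beta_m$ such that
$$\sum_{j=1}^m\beta_j\theta^{m-j}=-\bar\alpha\,\theta^{t_n+m}$$
for every eigenvalue $\theta\ne1$ of $P$. Lagrange interpolation provides such steps with $|\beta_j|\le C\sigma$. We fix $t_*$ large enough that $|\beta_j|\le\bar\alpha$.

During these steps, $e\le C(E_n+Z_n+\sigma)$. Their total forcing in (4) is $-\sum_j\beta_jP^{m-j}G$, which cancels the term $-\bar\alpha P^{t_n+m}G$ inherited from (5). Hence
$$Z_{n+1}\le C\sigma(E_n+Z_n+\sigma),\qquad E_{n+1}\le\varrho E_n+CZ_n+C\sigma(E_n+Z_n+\sigma),$$
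where $\sigma\le\varrho^{n/2}$.

In both cases, for a sufficiently large constant $C'\ge1$, the quantity $W_n=E_n+C'Z_n$ obeys
$$W_{n+1}\le(\varrho+C\varrho^{n/2})W_n+C\varrho^n.$$
Since $\sum_n\varrho^{n/2}<\infty$, it follows that $W_n\le C(n+1)\varrho^n$. Thus $\ell/b+O(\ln\ell)$ cycles suffice, and summing their lengths gives the two bounds. ■

In all the lower bounds we suppose that $e[T]\le\varepsilon$ for some $T\le\ell^3$, since otherwise there is nothing to prove. We call step $k$ *major* if $|\alpha_k|\ge\ell^{-3}$. The other steps before time $T$ have total magnitude at most one.

For nonnegative steps, a single scalar instance suffices.

**Theorem 3.2:** Suppose that A2.2 holds, that $\lambda$ is an eigenvalue of $P$, and that $0<\bar\alpha<1/\mu$. Then
$$T(\varepsilon,[0,\bar\alpha])\ge\frac{\ell^2}{2ab}-O(\ell\ln\ell).$$
The bound holds on one instance with $d=1$ in which every $J_i$ is $\mu$-strongly convex.

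*Proof:* Let $u$ be a real eigenvector for $\lambda$ with $u^Tu=1$. Then $\mathbf 1^Tu=0$. Write $t_-=\max\{-t,0\}$ and define
$$J_i'(t)=\mu t-(1-\mu)t_--u_i,\qquad x[0]=\mathbf 1.$$
Here $y^*=0$. With $\nu=\frac1m\sum_i(x_i)_-$ and $s=u^Tx$, the scheme gives
$$y^+=(1-\mu\alpha)y+(1-\mu)\alpha\nu,\qquad s^+\ge\lambda s+\alpha-\alpha\|x\|_1.\tag{6}$$
So $y$ stays positive. A major step lowers $\ln y$ by at most $b$, and the other steps together lower it by $O(1)$. There are therefore at least $\ell/b-O(1)$ major steps before $T$. Also $\|x\|_1=m(y+2\nu)$, so (6) implies $\alpha\|x\|_1\le Cy^+$.

Let $k<k'$ be consecutive major steps, followed by exactly $j$ further major steps before $T$. Since $y[T]\le\varepsilon$, we have $y[t]\le C\varepsilon e^{bj}$ for $k\le t\le k'+1$. Consequently
$$\alpha_t\|x[t]\|_1\le C\varepsilon e^{bj}\quad(k\le t\le k'),\qquad |s[k]|,\,|s[k']|\le C\ell^3\varepsilon e^{bj}.$$
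Iterate the inequality in (6) from $k$ to $k'$, and discard the nonnegative terms $\alpha_t$ with $t>k$. This gives $\lambda^{k'-k}\le C\ell^6\varepsilon e^{bj}$, that is,
$$a(k'-k)\ge\ell-bj-O(\ln\ell).$$
Summing over $0\le j\le\ell/b-O(1)$ completes the proof. ■

This argument fails for signed steps, because the errors in (6) can then cancel. We therefore build costs in which disagreement switches off the gradient that drives the mean.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that is zero on $[0,\frac12]$ and one on $[1,\infty)$. For $U\in\mathbb C^2$, let
$$\gamma(U)=\chi(\|U\|)\,\frac{\|\mathrm{Re}\,U\|^2-\|\mathrm{Im}\,U\|^2}{\|U\|^2}\in[-1,1],$$
with $\gamma(0)=0$. There is an absolute constant $K\ge2$ such that
$$\|\nabla^2\gamma(U)\|\le\frac{K}{(1+\|U\|)^2},\qquad\|\nabla\gamma(U)\|^2\le\frac{K(1-\gamma(U))}{(1+\|U\|)^2}.\tag{7}$$
Indeed, $\gamma$ is smooth, and it is homogeneous of degree zero outside the unit ball. This gives the first bound. The second follows from the same homogeneity and the inequality $\|\nabla f\|^2\le2f\sup\|\nabla^2f\|$, applied to $f=1-\gamma\ge0$.

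Choose curvatures $c_1,\dots,c_D\in[\mu,1]$ and *bands* $[r_j,R_j]$, $1\le j\le B$, with $0\le r_j<R_j$ and $3R_{j+1}\le r_j$. Put
$$\omega=\frac{1-\mu}{2B},\qquad\delta_j=R_j\sqrt{6KD/\omega},\qquad\psi_j(t)=\max\{-\sqrt{\delta_j},\min\{t,\sqrt{\delta_j}\}\}.$$
Let $h_j$ be the even function with $h_j(0)=0$ and
$$h_j'(t)=\max\Big\{0,\ \min\big\{t-r_j,\ \tfrac12(3R_j-2r_j-t)\big\}\Big\},\qquad t\ge0.$$
Then $|h_j'|\le R_j$ and $0\le h_j\le\frac32R_j^2$, and $h_j''\in\{1,-\frac12,0\}$ almost everywhere. At any point, at most one $h_j'$ is nonzero.

For $U\in\mathbb C^2$ with $\mathrm{Re}\,U=(p,q)$, define
$$\Theta_j(U)=\mu\|\mathrm{Im}\,U\|^2+\omega\Big(p+q+\int_0^q\psi_j\Big),\qquad\Xi_j(U)=\omega\delta_j^2\Big(\frac{\|U\|}{\delta_j}-\ln\Big(1+\frac{\|U\|}{\delta_j}\Big)\Big).$$
Finally, for $U_1,\dots,U_B\in\mathbb C^2$ and $w\in\mathbb R^D$, let
$$F=\sum_{j=1}^B\big(\Theta_j(U_j)+\Xi_j(U_j)\big)+\sum_{n=1}^Dc_n\Big(\frac{w_n^2}{2}-\sum_{j=1}^B\gamma(U_j/\delta_j)\,h_j(w_n)\Big),\tag{8}$$
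$$J_i(U_1,\dots,U_B,w)=F(\bar v_iU_1,\dots,\bar v_iU_B,w).\tag{9}$$

**Lemma 3.1:** Suppose that A2.2 and A2.3 hold, and start all agents at $(0,w[0])$ with $\|w[0]\|\le1$. Then (9) is an instance with convex local costs and $y^*=0$. For any steps, $x_i=(v_i\xi_1,\dots,v_i\xi_B,w)$, where $\xi_j=(p_j,q_j)\in\mathbb R^2$ and
$$w_n^+=w_n-\alpha c_n\Big(w_n-\sum_j\chi(\|\xi_j\|/\delta_j)\,h_j'(w_n)\Big),\tag{10}$$
$$\xi_j^+=\lambda\xi_j-\omega\alpha\big((1,\,1+\psi_j(q_j))+\Delta_j\big),\qquad\|\Delta_j\|\le2\delta_j.\tag{11}$$

*Proof:* *(a): Local costs.* The gradient of $F$ is locally Lipschitz, so it suffices to bound second derivatives almost everywhere. Fix a direction $(\dot U,\dot w)$, and put
$$\gamma_j=\gamma(U_j/\delta_j),\qquad\Omega_j=\frac{\|\dot U_j\|^2}{(1+\|U_j\|/\delta_j)^2}.$$
Consider the expression multiplied by $c_n$ in (8). At most one index $j$ contributes to its derivatives in $w_n$. For that $j$, the coefficient of $\dot w_n^2$ is
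$$1-\gamma_jh_j''(w_n)\in\big[\tfrac14(1-\gamma_j),\,2\big].$$
By (7), the mixed term has absolute value at most
$$2\frac{R_j}{\delta_j}|\dot w_n|\sqrt{K(1-\gamma_j)\Omega_j}\le\frac{1-\gamma_j}{4}\dot w_n^2+4K\frac{R_j^2}{\delta_j^2}\Omega_j.$$
The terms quadratic in $\dot U$ have absolute value at most $\frac32K\sum_j(R_j/\delta_j)^2\Omega_j$. Since $6KD(R_j/\delta_j)^2=\omega$, the second derivative of the whole sum over $n$ lies between $-\omega\sum_j\Omega_j$ and $3\|\dot w\|^2+\omega\sum_j\Omega_j$.

The second derivative of $\Xi_j$ lies between $\omega\Omega_j$ and $\omega\|\dot U_j\|^2$. That of $\Theta_j$ lies between zero and $(2\mu+\omega)\|\dot U_j\|^2$. As $2\mu+3\omega\le2$, we obtain $0\preceq\nabla^2F\preceq3I$. Multiplication by $\bar v_i$ is orthogonal, so the same bounds hold for $J_i$. Moreover, $\|\nabla J_i(0)\|=\omega\sqrt{2B}\le1$.

*(b): Collective cost.* For $U=(u_1,u_2)$ we have
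$$\|\mathrm{Re}\,\bar v_iU\|^2-\|\mathrm{Im}\,\bar v_iU\|^2=\mathrm{Re}\big(\bar v_i^2(u_1^2+u_2^2)\big),$$
and by A2.3 this averages to zero over $i$. Hence the terms containing $\gamma$ cancel in $J$, and $\mu\|\mathrm{Im}\,\bar v_iU\|^2$ averages to $\frac\mu2\|U\|^2$. The curvature of $J$ in each $U_j$ therefore lies in $[\mu,\mu+2\omega]\subset[\mu,1]$, and its curvature in $w_n$ is $c_n$. Since $\lambda\ne1$, we have $\sum_iv_i=0$, and so $\nabla J(0)=0$.

*(c): Dynamics.* $F$ is even in each $\mathrm{Im}\,U_j$, so its gradient at a real point is real. At a state of the stated form, $\nabla_{U_j}J_i(x_i)=v_i\nabla_{U_j}F(\xi,w)$ and $\nabla_wJ_i(x_i)=\nabla_wF(\xi,w)$. Since $Pv=\lambda v$ and $P\mathbf 1=\mathbf 1$, the form is preserved, and (10) and (11) follow.

The remainder $\omega\Delta_j$ has two parts. The first is $\nabla\Xi_j$, of norm at most $\omega\delta_j$. The second comes from $\gamma$ and has norm at most $\frac32KDR_j^2/\delta_j=\omega\delta_j/4$. ■

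We say that gate $j$ is *open* when $\|\xi_j\|\le\delta_j$, and *closed* otherwise. While it is closed, a coordinate $w_n$ in band $j$ feels a gradient of only $c_nr_j$. The next lemma shows that a major step closes the gate for a long time, whatever the signs of the subsequent steps.

**Lemma 3.2:** Let $\xi$ obey (11) with $\delta\le48^{-2}$, and suppose that its gate is open at times $k<k'$. If $A\ge1$ and $|\alpha_t|\le A$ for $k<t<k'$, then
$$\lambda^{k'-k}\,\omega|\alpha_k|\le\frac{34A\sqrt\delta}{1-\lambda}.\tag{12}$$
If instead $\Delta=0$ whenever the gate is closed, then (12) holds with $A=1$ for arbitrary real steps.

*Proof:* Write $\tau=\sqrt\delta$ and $\beta=\omega\alpha$, and define
$$V(p,q)=p-\Phi(q),\qquad\Phi(t)=\int_0^t\frac{ds}{1+\psi(s/\lambda)}.$$
The function $\Phi$ is concave and $2$-Lipschitz. In particular, $|V|\le3\delta$ when the gate is open.

*(i): $V$ decays slowly.* We have $\Phi'(\lambda q)=1/(1+\psi(q))$, so concavity and (11) give
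$$\Phi(q^+)\le\Phi(\lambda q)-\beta+2|\beta|\,\|\Delta\|.$$
The term $-\beta$ cancels its counterpart in $p^+$, for either sign of $\beta$. Next,
$$\Phi(\lambda q)-\lambda\Phi(q)=\lambda\int_0^q\Big(\frac1{1+\psi(s)}-\frac1{1+\psi(s/\lambda)}\Big)ds\le4\delta,$$
because the integrand is at most $4\tau$ in magnitude and vanishes for $|s|\ge\tau$. Therefore
$$V^+\ge\lambda V-4\delta-3|\beta|\,\|\Delta\|.\tag{13}$$

*(ii): A step through an open gate raises $V$.* If $\|\xi\|\le\delta$, then
$$|p^++\beta|\le\delta+2\delta|\beta|,\qquad|q^++\beta|\le\delta+3\delta|\beta|.$$
For every real $t$,
$$t-\Phi(t)=\int_0^t\frac{\psi(s/\lambda)}{1+\psi(s/\lambda)}\,ds\ge\tfrac23\tau(|t|-\tau).$$
Taking $t=-\beta$ and using $\tau\le1/48$, we get
$$V^+\ge\tfrac23\tau|\beta|-8\delta|\beta|-4\delta\ge\tfrac12\tau|\beta|-4\delta.\tag{14}$$

Apply (14) at time $k$ and (13) afterwards. Each application of (13) subtracts at most $10A\delta$, so
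$$3\delta\ge V[k']\ge\tfrac12\lambda^{k'-k-1}\tau\omega|\alpha_k|-4\delta-\frac{10A\delta}{1-\lambda}.$$
This implies (12). For the last assertion, it suffices to treat the first $k'>k$ at which the gate is open. Then $\Delta=0$ in every application of (13). ■

We can now state the main lower bounds.

**Theorem 3.3:** Suppose that A2.2 and A2.3 hold.

(a) For $0<\bar\alpha<1/\mu$,
$$T(\varepsilon,[-\bar\alpha,\bar\alpha])\ge(1-o(1))\frac{\ell^2}{4ab}.$$

(b) For all sufficiently small $\varepsilon$,
$$T(\varepsilon,[-\varepsilon^{-1/8},\varepsilon^{-1/8}])\ge\frac{\ell^2\ln\kappa}{80a}.$$

(c) For all sufficiently small $\varepsilon$,
$$T(\varepsilon,\mathbb R)\ge\frac{\ell^2}{50a\ln\ell}.$$

Parts (a) and (b) remain true if every $J_i$ is required to be convex.

*Proof:* In each construction $e[k]\ge\|w[k]\|$. Call a step *useful* for gate $j$ if it is major and that gate is open. By (12), two useful steps for the same gate are at least
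$$\frac1a\Big(\frac12\ln\frac1{\delta_j}-\ln A-O(\ln\ell)\Big)\tag{15}$$
iterations apart. It remains to count the useful steps.

*(a):* Fix $B$, on which constants may depend. In Lemma 3.1 take $D=1$, $c_1=\mu$, $w[0]=1$, and
$$R_j=\tfrac13\varepsilon^{j/(B+1)},\qquad r_j=\varepsilon^{(j+1)/(B+1)}.$$
By (10), $w^+=(1-\mu\alpha\theta)w$ for some $\theta\in[0,1]$. So $w$ stays positive, and no step lowers $\ln w$ by more than $b$.

Since $w[T]\le\varepsilon=r_B$, the sequence must cross each of the disjoint intervals $I_j=[\ell^3r_j,R_j]$. Consider the times strictly between its first visit below $I_j$ and its last earlier visit above $I_j$. At these times $w\in I_j$, and the steps taken at them lower $\ln w$ by at least $\ell/(B+1)-O(\ln\ell)$ in total.

If gate $j$ is closed at such a time, then $\theta=r_j/w\le\ell^{-3}$. The steps that are not useful therefore contribute only $O(1)$. Hence the crossing contains at least $(1-o(1))\ell/((B+1)b)$ useful steps. By (15) with $A=\max\{1,\bar\alpha\}$, they are at least $(1-o(1))j\ell/(2a(B+1))$ iterations apart. The crossings occupy disjoint sets of times, so
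$$T\ge(1-o(1))\frac{\ell^2}{2ab}\sum_{j=1}^B\frac{j}{(B+1)^2}=(1-o(1))\frac{B}{B+1}\,\frac{\ell^2}{4ab}.$$
As $B$ is arbitrary, (a) follows.

*(b):* Take $B=1$, $r=0$, $R=\sqrt\varepsilon$ and $A=\varepsilon^{-1/8}$. Put $n=\lceil4\ell^3\rceil$ and $Q=\lceil\ell^4\rceil$. For each $1\le j\le n$ and $0\le s\le Q$, include one coordinate with curvature $\kappa^{-j/n}$ and initial value $2^{-s}R$. Then $D=O(\ell^7)$, and $\|w[0]\|\le1$ for small $\varepsilon$.

Let $\tilde\alpha_k=\alpha_k\big(1-\chi(\|\xi[k]\|/\delta)\big)$. By (10), a coordinate of curvature $c$ that lies in $[-R,R]$ is multiplied by $1-\tilde\alpha_kc$. For small $\varepsilon$, the number
$$M_c=\max_{0\le k\le T}\prod_{t<k}|1-\tilde\alpha_tc|$$
lies in $[1,(1+A)^T]\subset[1,2^Q]$. Choose the least $s$ with $2^s\ge M_c$. By induction, the corresponding coordinate stays in $[-R,R]$ up to time $T$. Its final magnitude is at least
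$$\frac R2\prod_{t<T}\min\{1,|1-\tilde\alpha_tc|\}.\tag{16}$$
The steps that are not useful cost only a constant factor in (16). Let $N\le\ell^3$ be the number of useful steps.

The function $\varphi(t)=\max\{0,-\ln|1-e^t|\}$ is nondecreasing for $t<0$ and nonincreasing for $t>0$, and
$$\int_{\mathbb R}\varphi=\int_0^2\frac{-\ln|1-x|}{x}\,dx=\frac{\pi^2}4.$$
For a useful step with $\tilde\alpha_t>0$, the $n$ numbers $\ln(\tilde\alpha_tc)$ form an arithmetic progression with spacing $\eta=(\ln\kappa)/n$. Discard the at most two curvatures with $|\ln(\tilde\alpha_tc)|<\eta$. The sum of $\varphi$ over the remaining terms is at most $\pi^2/(4\eta)$. Steps with $\tilde\alpha_t\le0$ cost nothing in (16).

At least $n-2N\ge n/2$ curvatures are never discarded. By averaging, for one of them the useful steps contribute a factor of at least $\exp(-\pi^2N/(2\ln\kappa))$ to (16). Since (16) is at most $\varepsilon$, we get $N\ge(1-o(1))\,\ell\ln\kappa/\pi^2$. The spacing (15) equals $(1-o(1))\ell/(8a)$, and $8\pi^2<80$. This proves (b).

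*(c):* Keep $B=1$, $r=0$ and $R=\sqrt\varepsilon$, and set $\delta=R\sqrt{6K/\omega}$. Let $n=\lceil\ell^3\rceil+1$, and let $\mathsf A$ be the adjacency matrix of the path on $n$ vertices. As in classical lower bounds [16], we use a tridiagonal matrix,
$$H=\tfrac{1+\mu}2I+\tfrac{1-\mu}4\mathsf A,$$
whose spectrum lies in $[\mu,1]$. With $\rho=(w^THw)^{1/2}$, replace (8) by
$$F(U,w)=\Theta(U)+\tfrac12\rho^2-\gamma(U/\delta)\,h(\rho),$$
and let $w[0]$ be the first basis vector.

The map $w\mapsto h(\rho)$ is bounded by $\frac32R^2$. Its gradient has norm at most $R$, and its Hessian has norm at most one. By (7), the second derivative of $\gamma h$ is at most $2\|\dot w\|^2+\omega\|\dot U\|^2$ in magnitude. So $\nabla F$ is $3$-Lipschitz, although $F$ need not be convex.

The arguments in parts (b) and (c) of the proof of Lemma 3.1 again give A2.1 and (11). Since $\Xi$ is absent, $\Delta=0$ whenever the gate is closed. Thus (15) holds with $A=1$ for arbitrary steps. Furthermore,
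$$w^+=(I-\tilde\alpha H)w,\qquad\tilde\alpha=\alpha\big(1-\chi(\|\xi\|/\delta)\,h'(\rho)/\rho\big).$$
Here $|\tilde\alpha|\le|\alpha|$, and $\tilde\alpha=0$ if the gate is closed and $\|w\|\le R$.

We claim that no step before $T$ lowers $\ln\|w\|$ by more than $6\ln\ell+O(1)$. Since $H$ is tridiagonal, $w_n[k]=0$ for $k<T$. Let $f=(\mathsf A-tI)w$ with $t$ real. Back substitution gives
$$w_j=\sum_{i>j}\mathsf U_{i-j-1}(t/2)\,f_i,$$
where $\mathsf U_i$ is the Chebyshev polynomial of the second kind. For $|t|\le2$ we have $|\mathsf U_i(t/2)|\le i+1$, so $\|w\|\le n^2\|f\|$. The same bound holds for $|t|>2$, because moving $t$ away from $[-2,2]$ increases its distance to every eigenvalue of $\mathsf A$. Hence $\|w^+\|\ge(1-\mu)\|w\|/(8n^2)$ if $|\tilde\alpha|\ge\frac12$. Otherwise $\|w^+\|\ge\frac12\|w\|$. The claim follows.

After the last time at which $\|w\|>R$, the value of $\ln\|w\|$ must still fall by $\ell/2-O(\ln\ell)$. The steps that are not useful contribute $O(1)$ to this fall. So there are at least $(1-o(1))\ell/(12\ln\ell)$ useful steps. Their spacing (15) is $(1-o(1))\ell/(4a)$, which proves (c). ■

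*Remark 3.1:* Under A2.2 and A2.3, the three theorems together give
$$T(\varepsilon,[0,\bar\alpha])\sim\frac{\ln^2(1/\varepsilon)}{2ab},\qquad T(\varepsilon,[-\bar\alpha,\bar\alpha])\sim\frac{\ln^2(1/\varepsilon)}{4ab}$$
for $\bar\alpha\le2/(L+\mu)$. At the endpoint, $b=\ln\frac{\kappa+1}{\kappa-1}$. In this range, negative steps are asymptotically worth exactly a factor of two. Knowledge of the instance does not improve the leading worst-case term. ♢

*Remark 3.2:* In Hilbert space, one instance defeats every real step sequence at every accuracy. For each large integer $j$, take the instance of Theorem 3.3 (c) with $\varepsilon=e^{-j}$. Replace $J_i(x)$ by $j^{-2}J_i(jx)$, divide the starting point by $j$, and form the direct sum. The result satisfies A2.1, and its blocks evolve independently. Thus $e[k]>e^{-j}/j$ whenever $k<j^2/(50a\ln j)$. It follows that $e[k]\ge\exp(-C\sqrt{k\ln k})$ for all $k\ge2$, so the error does not decay geometrically in $k$ along any subsequence. ♢

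*Remark 3.3:* Theorem 3.3 also covers many rules that are run separately by each agent. In our constructions, the cost, estimates and weighted neighbour averages of any agent are an orthogonal image of those of any other. Suppose that all agents apply the same deterministic rule to these data, and that the rule is invariant under orthogonal changes of coordinates, as a local line search is. By induction they then select a common step. ♢

## IV. CONCLUSIONS

On networks satisfying A2.3, we found the exact asymptotic worst-case complexity of the distributed gradient scheme for common steps of magnitude at most $2/(L+\mu)$. We also showed that, when nonconvex local costs are admitted as in [2], no common real step sequence attains the $O(\ln(1/\varepsilon))$ complexity of methods with memory on those networks.

Several questions remain. Our lower bounds for signed steps use A2.3 and local costs that are not individually strongly convex. For long steps, the dependence on $\kappa$ is not determined, and for unrestricted steps a factor $\ln\ln(1/\varepsilon)$ separates the bounds. Steps that differ arbitrarily between agents are not covered.
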